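# Short Explanations in Shallow Trees: Simultaneous Optimization for Total Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The explanation size of a decision tree is the largest number of distinct attributes on a root-to-leaf path. Souza, Cicalese, Laber and Molinaro showed that on a data set of $n$ objects it can be optimized together with depth, at a price that necessarily depends on $n$. We remove this dependence for trees that exactly compute a *total* classifier, one defined on every combination of attribute values. Attributes may be nominal, with arbitrary subset tests, or groups of numerical features.

If one tree has explanation size $k$ and another has depth $D$, then a single tree has explanation size at most $24k^2$ and depth $\mathrm{poly}(k)\,D^2$. Neither exponent 2 can be lowered. Explanation size $k^{2-\varepsilon}$ can force depth $2^{\Omega(k^\varepsilon)}$ even when $D\le k^2$. For grouped features, bounded explanation size can force depth $\Omega(D^2)$ even when $k=2$.

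We also consider any $r$ worst-case measures that charge once per path for each resource used. If they have separate optima $k_1,\dots,k_r\ge1$, one tree has cost at most $25r^2k_j^3$ in the $j$-th measure, for every $j$.

## 1 Introduction

A decision tree justifies a prediction by the conditions on one of its paths. Souza et al. [1] observed that such a justification is easier to read when it mentions few distinct attributes, and named this count the *explanation size*. The *depth* counts tests instead. A tree that is good in one measure may be bad in the other, so it is natural to ask whether one tree can serve both.

For threshold trees on $n$ objects, [1] constructs a tree with optimal explanation size and depth at most twice the optimum plus $\log n$. It also gives data sets on which the conflict between the measures grows with $n$. These results say little when a tree must reproduce a model, a protocol or a regulation on *all* inputs. Then $\log n$ is the length of a complete input, which may be exponential in the optimal depth.

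For such total classifiers, the question is easy if each attribute is a single number. A tree of depth $D$ uses fewer than $2^D$ thresholds, so $D$ tests extract everything relevant from an attribute. The optimal explanation size $k$ is therefore compatible with depth $kD$.

This argument fails for two common kinds of attributes. A nominal attribute can be split by any subset of its values, as in CART [2]. A composite attribute, such as a laboratory panel or a database record, consists of many features. A shallow tree may consult exponentially many different aspects of such an attribute, one on each path. Reading all of them is too expensive, yet any of them might determine which other attributes matter.

**Our contributions.** All results concern worst-case measures and exact computation of total classifiers.

- Explanation size $24k^2$ and depth $\mathrm{poly}(k)D^2$ can always be achieved together (Theorem 1). The bounds do not depend on the number of attributes or on their domains.
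- Both squares are necessary (Theorem 2). In particular, polynomial depth can be guaranteed with explanation size $O(k^2)$, but not with explanation size $o(k^2/\log k)$.
- Any $r$ measures such as explanation size, the total price of the features read, or the number of sensitive attributes revealed can be optimized together, up to a cube and a factor $O(r^2)$ (Theorem 3). Given any tree for the classifier and feasible budgets, each path of the new tree is computable in polynomial time.

## 2 Related work

The closest work is [1], which also gives an $O(\log n)$-approximation for depth and explanation size on data sets. Worst-case and expected testing cost under a single price vector are optimized together in [3, 4]. Zhang and Gionis [5] combine a cost guarantee with impurity-based splitting. Our algorithms pay for an attribute in instalments before using it, an idea from the evaluation of functions with priced information [6, 7].

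For total Boolean functions, depth is at most the square of certificate size (see [8]) and at most twice the cube of degree [9, 10]. Such relations can be applied to each of several costs, but they produce a different tree for each one. Applying them to the sum of the costs loses the guarantee for the smaller cost. To our knowledge, no simultaneous polynomial bound was known, even for the numbers of queries to two sets of Boolean variables.

We use several existing ideas. The elimination step in Theorem 1 is related to Yannakakis's protocol [11] and to the fingerprints of the container method [12]. Its analysis uses Csiszár's inequality for entropy maximizers [13]. Theorem 3 builds on the maximal-monomial algorithm [8, 10] and on a Chebyshev substitution like that of [14]. Theorem 2 uses a memory in the style of cheat sheets [15, 16].

Lemma 2 amounts to an unambiguous DNF with a quadratic gap between width and certificate size. Such formulas are due to Balodis et al. [17] up to logarithmic factors, and we recall that a 2026 preprint of Pabbaraju removes those factors. We claim no novelty for that lemma and prove it only to be self-contained.

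## 3 Model

Each attribute $a$ has a finite domain $\Omega_a$ and is of one of two kinds.

- A *numerical* attribute consists of one or more real features. Its domain is a product of finite sets of reals, and a test asks whether $x_i<\theta$ for one feature $i$.
- A *nominal* attribute consists of a single feature. A test asks whether $x_a\in B$, for any $B\subseteq\Omega_a$.

The *objects* are all elements of $\Omega=\prod_a\Omega_a$. A *total classifier* $f$ assigns a class to each object. We assume that $f$ is not constant.

The objects reaching a node of a tree form a product set $\Delta=\prod_a\Delta_a$, called its *cell*. We discard nodes with empty cells and identify each leaf $\ell=\prod_a\ell_a$ with its cell. A tree *computes* $f$ if $f$ takes a single value $f(\ell)$ on each leaf.

We write $\mathrm{depth}_{wc}(T)$ for the largest number of tests on a path of $T$, and $\mathrm{expl}_{wc}(T)$ for the largest number of distinct attributes on a path. Their minima over trees computing $f$ are $\mathrm{depth}^*_{wc}$ and $\mathrm{expl}^*_{wc}$. To *read* a feature or attribute is to test it until its value is known. Logarithms written $\log$ have base 2.

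A set $C$ of attributes is a *certificate* for $x$ if all objects agreeing with $x$ on $C$ have class $f(x)$. Every object has a certificate of size at most $\mathrm{expl}^*_{wc}$, namely the attributes on its path in an optimal tree.

## 4 Trade-off between explanation size and depth

### 4.1 Upper bound

Our first result needs only short certificates, so it applies in particular with $k=\mathrm{expl}^*_{wc}$.

**Theorem 1.** *Let $f$ be a total classifier for which every object has a certificate of at most $k$ attributes. Suppose that $f$ is computed by a tree with depth $D$ and $s$ leaves. Then $f$ is computed by a tree $T$ with*

$$\mathrm{expl}_{wc}(T)\le 24k^2,\qquad \mathrm{depth}_{wc}(T)=O\big(k^5\log^2(2k)\cdot D\log s\big).$$

Since $\log s\le D$, the depth is $\mathrm{poly}(k)D^2$. When all attributes are nominal, a tree is a number-in-hand blackboard protocol with one player per attribute. The theorem then says that a total function with a $D$-bit protocol, and another protocol in which at most $k$ players speak, has a protocol with $24k^2$ speakers and $\mathrm{poly}(k)D^2$ bits.

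The proof is in Appendix A. The new tree keeps a small set of *open* attributes, which it may test, and substitutes default values for the others. It runs the shallow tree on this hybrid object and looks at the leaves that could overturn the resulting class. If a few closed attributes fractionally cover these leaves, it pays towards opening them. Otherwise many of the leaves must conflict on an open attribute, since if they were compatible some object would have no short certificate. Testing that attribute eliminates many of them without lengthening the explanation.

### 4.2 Lower bound

**Theorem 2.** *Let $c,\lambda$ be positive integers and $K=20c\lambda$. There are total two-class classifiers, whose attributes are groups of binary features, with the following properties.*

1. *The first has $\mathrm{expl}^*_{wc}\le K$ and $\mathrm{depth}^*_{wc}\le K^2$, but every tree $T$ computing it satisfies*
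$$\mathrm{expl}_{wc}(T)\le \frac{K^2}{400\lambda}\quad\Longrightarrow\quad \mathrm{depth}_{wc}(T)\ge 2^{\lambda}.$$
*This remains true if all attributes are regarded as nominal.*

2. *The second has $\mathrm{expl}^*_{wc}\le 2$ and $\mathrm{depth}^*_{wc}\le K$, but every tree $T$ computing it satisfies*
$$\mathrm{expl}_{wc}(T)\le \frac c2\quad\Longrightarrow\quad \mathrm{depth}_{wc}(T)\ge \frac{K^2}{400c}.$$

In Item 1, taking $c$ to be a large constant shows that any constant-factor approximation of explanation size can force depth $2^{\Omega(K)}$. Taking $\lambda=\Theta(K^\varepsilon)$, for fixed $0<\varepsilon<1$, shows that explanation size $K^{2-\varepsilon}$ can force depth $2^{\Omega(K^\varepsilon)}$. Letting $\lambda/\log K$ grow slowly rules out polynomial depth at explanation size $o(K^2/\log K)$.

Item 2, with $c$ fixed, shows that the quadratic dependence on $D$ remains even if $24k^2$ is replaced by an arbitrary function of $k$. Both items are proved in Appendix B.

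## 5 An efficient algorithm for many measures

Explanation size charges for an attribute once, however often it is tested. We now consider all measures of this form.

A *shared cost* $c$ is specified by a list of *resources*. Each resource is a set of features, namely those that require it. Resources may overlap or repeat. For a set $S$ of features, $c(S)$ is the number of resources meeting $S$. For a tree, $c(T)$ is the maximum of $c(S)$ over the feature sets $S$ of its paths. We write $c^*$ for the minimum of $c(T)$ over trees computing $f$.

Examples are explanation size, depth on binary features, integer feature prices, and the number of attributes read from a designated set.

**Theorem 3.** *Let $f$ be a total classifier and $c_1,\dots,c_r$ shared costs. Let $k_j\ge c_j^*$ and $w_j$ be positive integers with $\sum_j1/w_j\le1$. Then one tree $T$ computing $f$ satisfies*

$$c_j(T)\le 25\,w_j^2\,k_j^3\qquad\text{for every }j.$$

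*Given any tree computing $f$, the feature domains, the resources, and the $k_j,w_j$ in unary, the path of any object in $T$ can be computed in polynomial time.*

Taking $w_j=r$ gives $25r^2k_j^3$. Each budget $k_j$ only has to be feasible on its own. The running time is per path, and the whole tree may be much larger than the input tree.

To describe the algorithm, regard the classes as distinct integers. Let $E_i$ average a function uniformly over feature $i$, and put $L_S=\prod_{i\in S}(I-E_i)$. Set

$$R=100\max_j(w_jk_j)^2,\qquad \theta_j=\left\lceil\frac{R}{25w_j^2k_j^2}\right\rceil .$$

**Algorithm 1.** Every resource of every measure starts closed, with counter 0. Repeat the following round.

1. Read every feature all of whose resources are open. Let $f'$ be the resulting restriction of $f$ to the unread features.
2. If $f'$ is constant, output its value and stop.
3. Choose an inclusion-maximal set $S$ of unread features with $L_Sf'\ne0$.
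4. Increment the counter of every closed resource meeting $S$. Open a resource of $c_j$ when its counter reaches $\theta_j$.

The thresholds make measures with small budgets spend slowly. Appendix C shows that fewer than $R$ rounds are completed. For nested measures, the dependence on $r$ disappears.

**Corollary 1.** *Let $f$ be total, let $c_1\le\dots\le c_r$ be shared costs ordered as set functions, and let $k_j=\max\{1,c_j^*\}$. One tree computing $f$ has $c_j(T)=O(k_j^3\log^4(2k_j))$ for every $j$.*

Thus one tree is polynomially optimal at every level of a hierarchy of attributes. For instance, every total Boolean function has one tree that reads $\tilde O(k_B^3)$ aligned blocks of size $B$ for every power of two $B$, where $k_B$ is the optimum for that block size.

For unrelated measures, some power of $r$ is necessary.

**Proposition 1.** *For every power of two $r\ge2$ there are a total Boolean function and $r$ shared costs with $c_j^*=1$ such that every tree computing the function has $c_j(T)\ge r^{0.58}$ for some $j$.*

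## 6 Conclusion

For total classifiers, explanation size and depth are polynomially compatible, and the exponent of explanation size at which this becomes true is exactly 2. A factor $\log k$ remains between our bounds on this threshold. We have not optimized the power of $k$ in the depth bound of Theorem 1, and we make no running-time claim for that theorem. We also do not know whether the cube in Theorem 3 can be replaced by a square. Theorem 2 excludes any exponent below 2.

# Appendix

## A Proof of Theorem 1

Let $T_0$ be the given tree with depth $D$ and $s$ leaves. Fix a default object $z$. For every object $u$, fix a certificate $C(u)$ of size at most $k$. Put

$$m=\lceil\log(12k^2)\rceil,\qquad t=km.$$

**Construction of the tree.** We describe how $T$ treats an unknown object $x$. It maintains the current cell $\Delta$, a set $A$ of open attributes, and a counter for every attribute. Initially $A=\emptyset$ and all counters are 0. Only open attributes are tested, so $\Delta_a=\Omega_a$ for $a\notin A$. The *hybrid* of an object $u$ agrees with $u$ on $A$ and with $z$ elsewhere.

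While $f$ is not constant on $\Delta$, the tree executes a *phase* of three steps.

*Step 1.* Run $T_0$ on the hybrid of $x$. Tests on open attributes are performed, and the others are answered from $z$. Let $b$ be the class obtained. For the rest of this phase, the hybrid of every object of $\Delta$ has class $b$.

For a leaf $\ell$ of $T_0$, define

$$U(\ell)=\{a\notin A: z_a\notin\ell_a\}.$$

Call $\ell$ a *rival* if $f(\ell)\ne b$, $\ell\cap\Delta\ne\emptyset$ and $|U(\ell)|\le k$. A rival has $U(\ell)\neq\emptyset$, since otherwise it would contain the hybrid of an object of $\Delta$. A distribution $\mu$ on the rivals is *spread* if

$$\Pr_{\ell\sim\mu}[a\in U(\ell)]\le\frac1{6k}\qquad\text{for every attribute }a.$$

*Step 2.* While a spread distribution exists, choose one of maximum entropy and perform the tests supplied by the next lemma, which is proved in Appendix A.3. The cell shrinks, and with it the set of rivals.

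**Lemma 1 (Eliminating rivals).** *If $\mu$ is spread, then $A\ne\emptyset$, and there are an integer $1\le h\le tD$ and a tree of depth at most $h$ on one open attribute with the following property. After its tests, whatever their outcomes, rivals of total $\mu$-mass at least $h/(4|A|t^2D)$ no longer meet the cell.*

Every iteration removes a rival, so Step 2 terminates.

*Step 3.* Now the sets $U(\ell)$ of the rivals have fractional matching number less than $6k$, because normalizing a fractional matching of value at least $6k$ would give a spread distribution. By linear programming duality there are numbers $y_a\in[0,1]$, for $a\notin A$, such that

$$\sum_{a\notin A}y_a\le6k,\qquad \sum_{a\in U(\ell)}y_a\ge1\quad\text{for every rival }\ell. \tag{1}$$

Add $y_a$ to the counter of $a$, and open every attribute whose counter is at least 1.

### A.1 The explanation size

**Claim 1.** *If $u\in\Delta$ at Step 3 and $f(u)\ne b$, then this step adds at least 1 to the sum of the counters of $C(u)$.*

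*Proof of the claim.* Let $u'$ agree with $u$ on $A\cup C(u)$ and with $z$ elsewhere. Then $u'\in\Delta$ and $f(u')=f(u)$. The leaf $\ell$ of $T_0$ containing $u'$ has $U(\ell)\subseteq C(u)\setminus A$. It is therefore a rival, and (1) applies. □

Suppose that after $P$ phases the cell still contains objects $u,v$ of different classes. In each of these phases, one of their classes differed from $b$. By Claim 1, the counters of $C(u)\cup C(v)$ sum to at least $P$.

Every counter is less than 2, since it grows by at most 1 at a time and only while it is below 1. Hence $P<4k$. The procedure thus stops after at most $4k$ phases, at a cell on which $f$ is constant. By (1) all counters together sum to at most $24k^2$, so

$$|A|\le24k^2 \tag{2}$$

on every path. This proves the bound on explanation size.

### A.2 The depth

Let $\mu,\mu'$ be the distributions chosen in consecutive iterations of Step 2 within one phase. Let $\delta$ be the $\mu$-mass eliminated between them, and let $H$ denote entropy in natural units.

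The distribution $\mu'$ was already feasible when $\mu$ was chosen, and the feasible set is convex. Hence the derivative of $H$ at $\mu$ in the direction $\mu'-\mu$ is nonpositive. This implies $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$ and $-\sum_\ell\mu'(\ell)\ln\mu(\ell)\le H(\mu)$. Therefore

$$H(\mu)-H(\mu')\ \ge\ \sum_\ell\mu'(\ell)\ln\frac{\mu'(\ell)}{\mu(\ell)}\ \ge\ -\ln\mu(\operatorname{supp}\mu')\ \ge\ \delta,$$

where the middle inequality is Jensen's.

All these entropies lie in $[0,\ln s]$. So the masses eliminated in all iterations but the last sum to at most $\ln s$. By Lemma 1, those iterations use at most $4|A|t^2D\ln s$ tests. The last iteration uses at most $tD$ tests, and Step 1 at most $D$. With (2), we obtain

$$\mathrm{depth}_{wc}(T)\le4k\big(D+tD+96k^2t^2D\ln s\big)=O\big(k^5\log^2(2k)\,D\log s\big).$$

This proves Theorem 1, given Lemma 1.

### A.3 Proof of Lemma 1

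Draw rivals $\ell^1,\dots,\ell^t$ independently from $\mu$. Say that they *conflict on* $a\in A$ if

$$\Delta_a\cap\ell^1_a\cap\dots\cap\ell^t_a=\emptyset .$$

**Claim 2.** *With probability at least $1/2$ they conflict on some open attribute.*

*Proof of the claim.* Suppose they conflict on none. Build an object $p$ by taking $p_a$ from the displayed intersection for $a\in A$, and $p_a=z_a$ otherwise. Then $p\in\Delta$ and $p$ is its own hybrid, so $f(p)=b$.

For each $j$, changing $p$ only on $U(\ell^j)$ can move it into $\ell^j$ and so change its class. Thus $C(p)$ meets all $t$ sets $U(\ell^j)$, and some attribute lies in at least $t/k=m$ of them.

Let $\pi_a=\Pr_\mu[a\in U(\ell)]$. We have $\pi_a\le1/(6k)$ and $\sum_a\pi_a\le k$. The probability that some attribute lies in $m$ of the sets is at most

$$\binom tm\sum_a\pi_a^m\le(ek)^m(6k)^{1-m}k=6k^2(e/6)^m\le6k^2\,2^{-m}\le\frac12.\qquad\square$$

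Consequently $A\neq\emptyset$, and the sample conflicts on some fixed $a\in A$ with probability at least $\eta=1/(2|A|)$. We must eliminate mass $h\eta/(2t^2D)$ with at most $h$ tests on $a$.

**Case 1: $a$ is nominal.** For a tuple $\tau$ of $j\le t$ rivals, let $q(\tau)$ be the probability that $\tau$ together with $t-j$ fresh samples conflicts on $a$. Put $\eta_j=\eta\,(1-j/(t+1))$. Call $\tau$ *admissible* for $v\in\Delta_a$ if $q(\tau)\ge\eta_j$ and $v\in\ell_a$ for every member $\ell$ of $\tau$.

The empty tuple is admissible. No tuple of length $t$ is admissible, since its members would all contain $v$ and give $q=0<\eta_t$. For each $v$, fix a longest admissible tuple $\tau(v)$.

The map $v\mapsto\tau(v)$ takes at most $s^t\le2^{tD}$ values. Hence $h=tD$ subset tests determine $\tau=\tau(x_a)$. Let $j<t$ be its length, and set

$$\mathcal K=\{\ell: q(\tau,\ell)\ge\eta_{j+1}\}.$$

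If $\ell\in\mathcal K$, then $\ell_a$ contains no $v$ with $\tau(v)=\tau$, because $(\tau,\ell)$ would be a longer admissible tuple for $v$. So all of $\mathcal K$ is eliminated. Moreover,

$$\eta_j\le q(\tau)=\mathbb E_{\ell\sim\mu}\,q(\tau,\ell)\le\mu(\mathcal K)+\eta_{j+1}.$$

This gives $\mu(\mathcal K)\ge\eta/(t+1)\ge\eta/(2t)=h\eta/(2t^2D)$.

**Case 2: $a$ is numerical.** The sets $B_\ell=\ell_a\cap\Delta_a$ are nonempty boxes. Pairwise intersecting boxes have a common point, so two independent samples satisfy

$$\Pr[B_\ell\cap B_{\ell'}=\emptyset]\ge\eta\Big/\binom t2\ge\frac{2\eta}{t^2}. \tag{3}$$

Put $\delta=\eta/(2t^2D)$. The *left side* of a test $x_i<\theta$ is the set of rivals with $B_\ell\subseteq\{x_i<\theta\}$. Its *right side* is the set with $B_\ell\subseteq\{x_i\ge\theta\}$. If some test on $a$ has mass at least $\delta$ on each side, it proves the lemma with $h=1$.

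Suppose there is no such test. Call a rival *extreme for $i$* if it belongs to a side of mass less than $\delta$ of some test on feature $i$. The left sides for $i$ are nested, and so are the right sides. Hence the rivals extreme for $i$ have mass less than $2\delta$.

If $B_\ell$ and $B_{\ell'}$ are disjoint, the two rivals lie on opposite sides of a test on some feature $i$, and one of them is extreme for $i$. Both of their paths in $T_0$ test $i$, since otherwise one box would span the whole range of $\Delta_a$ in that feature. Thus one sample is extreme for one of the at most $D$ features tested by the other. By independence, this has probability less than $2\cdot D\cdot2\delta=2\eta/t^2$, contradicting (3). □

## B Proof of Theorem 2

In this appendix $n=2c\lambda$, so $K=10n$. Both instances use a grid in which position $(j,p)$ lies in column $j$ and row $p\in[n]$. A *half* is a subset of $[n]$ of size $n/2$. The following lemma is proved in Appendix B.3.

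**Lemma 2 (Guards).** *For all $j\in[n]$ and all halves $P$, there are sets $N(j,P)$ of at most $7n$ positions outside column $j$ with the following property. For $j\ne j'$ and any halves $P,P'$, either $N(j,P)$ meets $\{j'\}\times P'$ or $N(j',P')$ meets $\{j\}\times P$.*

For a nonzero value $v$, the *pattern* $(j,P,v)$ prescribes $v$ on $\{j\}\times P$, and 0 on the rest of column $j$ and on $N(j,P)$. A pattern prescribes at most $8n$ positions. Any two distinct patterns prescribe different values at some position. This is immediate within one column and follows from Lemma 2 across columns. It remains true if we keep only the first $c$ columns.

Given at most $c$ candidate patterns, we can therefore decide whether one of them occurs by reading at most $c+8n$ positions. While two candidates remain, read a position on which they disagree. Then check the last candidate.

### B.1 Proof of Item 1: The square of the explanation size

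**Construction of the hard instance.** Let $M=2^\lambda-1$. Each position in the first $c$ columns is an attribute of $\lambda$ bits, representing a value in $\{0,\dots,M\}$. There are two more attributes $y$ and $y'$, each consisting of $M$ strings of $n$ bits. For $v\in[M]$, let $P_v\subseteq[n]$ have indicator vector $y_v\oplus y'_v$.

The class is 1 if the grid matches $(j,P_v,v)$ for some $j\in[c]$ and some $v$ for which $P_v$ is a half. Otherwise it is 0.

**A shallow tree.** Read the whole grid. It matches at most one pattern $(j,P,v)$. If it matches one, read $y_v$ and $y'_v$ to decide whether $P_v=P$. This takes at most $cn\lambda+2n\le K^2$ tests on single bits.

**A tree with short explanations.** Read $y$ and $y'$. Each column now has at most $M$ candidate patterns, at most one for each $v$.

While a column has two or more candidates, read a position whose row belongs to $P_v$ for at least half of them. Such a position exists by averaging. The answer 0 removes at least half of the candidates, and a nonzero answer leaves at most one. So $\lambda$ positions per column suffice to leave at most $c$ candidates in all. The explanation size is at most

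$$2+c\lambda+c+8n\le10n=K.$$

**Analysis.** Let $T$ compute the classifier, using arbitrary subset tests, with

$$\mathrm{expl}_{wc}(T)\le K^2/(400\lambda)=cn/2.$$

Consider a leaf containing an object whose grid is zero. Its class is 0. Some column $j$ has at most $n/2$ positions tested on the path to this leaf, so there is a half $P$ such that no position of $\{j\}\times P$ is tested. Let $Y$ and $Y'$ be the sets of values that the leaf allows for $y$ and $y'$.

No pair in $Y\times Y'$ has $P_v=P$ for any $v$. Otherwise, writing $v$ on $\{j\}\times P$ and 0 elsewhere would give an object of class 1 in this leaf. Hence, for each $v$, the projections $Y_v,Y'_v\subseteq\{0,1\}^n$ on the $v$-th strings satisfy $Y_v\cap(Y'_v\oplus\mathbf 1_P)=\emptyset$. It follows that $|Y_v|\,|Y'_v|\le4^n/4$, and

$$|Y|\,|Y'|\le\prod_{v=1}^M|Y_v|\,|Y'_v|\le4^{-M}\,4^{nM}.$$

There are $4^{nM}$ objects with zero grid, so $T$ has at least $4^M$ leaves. Its depth is at least $2M\ge2^\lambda$.

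The two upper bounds used only tests on single bits, and the lower bound allowed arbitrary subset tests. So Item 1 holds for both kinds of attributes. □

### B.2 Proof of Item 2: The square of the depth

**Construction of the hard instance.** One attribute is the entire $n\times n$ grid, with one bit per position. Divide the rows into $2\lambda$ segments of $c$ rows each.

There are $c$ further attributes, called *selectors*, each of $3\lambda$ bits. Divide the columns among the selectors, $2\lambda$ to each. A selector *owns* the patterns $(j,P,1)$ in which $j$ is one of its columns and $P$ is a union of $\lambda$ segments. It owns $2\lambda\binom{2\lambda}{\lambda}\le2^{3\lambda}$ patterns. So we can let each of its values name an owned pattern, with every owned pattern named by some value.

The class is 1 if the grid matches a pattern named by some selector, and 0 otherwise.

**Analysis.** The grid matches at most one pattern. Reading the grid, and then the owner of that pattern if there is one, gives explanation size at most 2. Reading all selectors first leaves $c$ candidates, which gives depth at most $3c\lambda+c+8n\le K$.

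Now let $\mathrm{expl}_{wc}(T)\le c/2$, and follow the path of an object with zero grid. It ends in class 0 and leaves at least $c/2$ selectors untested.

In each column of an untested selector, the path must test more than $\lambda$ segments. Otherwise we could fill $\lambda$ untested segments of that column with ones and let the selector name the resulting pattern. This would give an object of class 1 in the same leaf. The length of the path is therefore at least

$$\frac c2\cdot2\lambda\cdot\lambda=\frac{K^2}{400c}.\qquad\square$$

### B.3 Proof of Lemma 2

For each unordered pair of columns $\{j,j'\}$, independently choose an infinite sequence $\sigma_{jj'}$ of independent uniform rows. Let $t_{jj'}(P)$ be the first index at which this sequence belongs to $P$, and set

$$N(j,P)=\{(j',\sigma_{jj'}(i)): j'\ne j,\ i\le t_{jj'}(P)\}.$$

If $t_{jj'}(P)\ge t_{jj'}(P')$, then $N(j,P)$ meets $\{j'\}\times P'$. The other case is symmetric.

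For fixed $j$ and $P$, the variables $t_{jj'}(P)$ are independent and geometric with parameter $1/2$, so $\mathbb E\,(3/2)^{t_{jj'}(P)}=3$. By Markov's inequality their sum exceeds $7n$ with probability at most $3^n(2/3)^{7n}\le(3/17)^n$. There are at most $n2^n\le4^n$ pairs $(j,P)$. So with positive probability all the sets have size at most $7n$. □

## C Proof of Theorem 3

### C.1 The bounds on the costs

Call a set $S$ of features *cheap* if $c_j(S)\le k_j$ for every $j$. The next lemma lets us use the $r$ optimal trees together.

**Lemma 3 (Interactions are cheap).** *Let $g$ be a real function obtained from $f$ by fixing some features and applying any map to the classes. If $L_Sg\ne0$, then $S$ is cheap.*

*Proof.* Fix $j$. An optimal tree for $c_j$ writes $g$ as a sum with one term per leaf, each depending only on features tested on the path to that leaf. The operator $L_S$ annihilates every term that does not depend on all features of $S$. So some path tests all of $S$, and $c_j(S)\le k_j$. □

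We use the following standard consequence of symmetrization and Markov's inequality for polynomials [9].

**Fact 1.** *Let a real polynomial $P$ map $\{0,1\}^R$ into $[0,1]$, with $P(0)=0$ and $P(e_t)=1$ for every unit vector $e_t$. Then $\deg P\ge\sqrt{R/2}$.*

**Lemma 4 (Selecting an index).** *Let $J$ be a set of at most $\theta$ positive integers, where $\theta\ge1$. There are polynomials $\pi_t$, for $t\in J\cup\{0\}$, of degree at most $3\sqrt\theta$ that form a probability distribution at each $u\in\{0,1\}^J$. They satisfy $\pi_0(0)=1$, and $\pi_t(e_t)=1$ for $t\in J$.*

*Proof.* Let $N=\lceil\frac\pi2\sqrt\theta\rceil\le3\sqrt\theta$, and let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$. Define

$$q(\xi)=\tfrac12\Big(1-\mathsf T_N\big(1-\xi\,(1-\cos\tfrac\pi N)\big)\Big).$$

Since $\theta(1-\cos\frac\pi N)\le\theta\pi^2/(2N^2)\le2$, we have $0\le q\le1$ on $[0,\theta]$. Also $q(0)=0$ and $q(1)=1$. In particular, $\tilde q(\xi)=q(\xi)/\xi$ is a polynomial. With $|u|=\sum_{t\in J}u_t$, take $\pi_t(u)=u_t\,\tilde q(|u|)$ for $t\in J$, and $\pi_0(u)=1-q(|u|)$. □

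**Lemma 5.** *Algorithm 1 completes fewer than $R$ rounds on every object.*

*Proof.* Suppose it completes $R$ rounds on $x$, choosing the sets $S_1,\dots,S_R$.

We first find, for each $t$, an object $x^t$ that differs from $x$ only on $S_t$ and has a different class. Let $f'$ be the restriction in round $t$. It is not constant, so $S_t\ne\emptyset$. By maximality, $(I-E_i)L_{S_t}f'=0$ for every unread $i\notin S_t$. Thus $L_{S_t}f'$ is a nonzero function of the features in $S_t$ alone. It remains nonzero when all other features are fixed as in $x$, and this fixing commutes with $L_{S_t}$. So $f'$ is not constant after the fixing, which gives $x^t$.

For a resource $\rho$ of $c_j$, let $J_\rho\subseteq[R]$ be the set of rounds in which its counter was incremented. Then $|J_\rho|\le\theta_j$. Every feature in $S_t$ was unread in round $t$, so it belongs to a resource $\rho$ that was then closed. For this resource, $t\in J_\rho$.

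Given $u\in\{0,1\}^R$, generate a random object $X$ as follows. Each resource $\rho$ independently selects an element of $J_\rho\cup\{0\}$, using the distribution of Lemma 4 at the restriction of $u$ to $J_\rho$. For a feature $i$, let $t$ be the largest index selected by a resource containing $i$, or 0 if there is no such resource. Set $X_i=x^t_i$, where $x^0=x$.

If $u=0$, then $X=x$. If $u=e_t$, the resources with $t\in J_\rho$ select $t$ and all others select 0, so $X=x^t$. Let $g$ be the indicator of the objects whose class differs from $f(x)$. Then $P(u)=\mathbb E\,g(X)$ takes the values required in Fact 1.

It remains to bound the degree of $P$. Expand

$$g=\sum_Sg_S,\qquad g_S=L_S\prod_{i\notin S}E_i\,g.$$

Each $g_S$ depends only on the features in $S$, and by Lemma 3 it vanishes unless $S$ is cheap. The value $g_S(X)$ depends only on the selections of the resources meeting $S$. By independence, its expectation is a linear combination of products containing one polynomial from Lemma 4 for each such resource. Therefore

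$$\deg P\le3\sum_jk_j\sqrt{\theta_j}.$$

The number rounded up in the definition of $\theta_j$ is at least 4, so $\theta_j\le R/(20w_j^2k_j^2)$. Hence

$$\deg P\le3\sqrt{R/20}\,\sum_j\frac1{w_j}\le\sqrt{9R/20}<\sqrt{R/2},$$

contradicting Fact 1. □

Every set chosen by the algorithm is cheap, by Lemma 3. So each round increments at most $k_j$ counters of $c_j$. By Lemma 5, the number of resources of $c_j$ that are opened is at most

$$Rk_j/\theta_j\le25w_j^2k_j^3.$$

A feature is tested only when all its resources are open, so this number bounds $c_j(T)$.

### C.2 Running time

There are polynomially many rounds. The sets $S$ with $L_Sf'\ne0$ are closed under taking subsets, so a maximal one can be found greedily. Also, $f'$ is constant exactly when $L_{\{i\}}f'=0$ for every unread $i$. It therefore suffices to decide whether $L_Sf'=0$.

The input tree writes $f'$ as a sum, over its leaves, of products of functions of single features. Applying $L_S$ preserves this form and the number of terms. The squared norm of $L_Sf'$ under the uniform distribution is then a sum, over pairs of leaves, of products of one-dimensional inner products. It can be computed exactly in polynomial time. This completes the proof of Theorem 3. □

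### C.3 Proof of Corollary 1

For each $i\ge1$, group the indices $j$ with $2^{i-1}\le k_j<2^i$. From each nonempty group keep only the last measure, and give it weight $i(i+1)$. The reciprocals of these weights sum to at most 1, so Theorem 3 applies.

Every measure in group $i$ is dominated by the one kept from that group, whose budget is less than $2k_j$. Thus

$$c_j(T)\le25\,i^2(i+1)^2(2k_j)^3,$$

and $i\le\log(2k_j)$. □

### C.4 Proof of Proposition 1

Consider Ambainis's function [18] on $\{-1,1\}^4$,

$$\phi(x)=\tfrac12\big(x_1(x_2-x_4)+x_3(x_2+x_4)\big).$$

It takes values $\pm1$. Its optimal depth is 3: reading $x_2$, $x_4$ and one more variable suffices, and a tree of depth 2 cannot involve four variables. Let $r=2^h$, and let $f$ be the $h$-fold composition of $\phi$. Optimal depth is multiplicative under composition of total Boolean functions [19], so $f$ has optimal depth $3^h$.

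The variables of $f$ are indexed by $\{1,2,3,4\}^h$. Divide them into $r$ groups according to the parities of their $h$ indices, and let $c_j$ count the variables read from group $j$.

Every monomial of $\phi$ has one odd and one even index. So every monomial of $f$ has exactly one variable from each group. Once all variables outside group $j$ are read, $f$ is a linear form with values $\pm1$, and hence depends on exactly one variable. Thus $c_j^*=1$.

On the other hand, every tree computing $f$ has a path that reads at least $3^h$ variables. At least $(3/2)^h\ge r^{0.58}$ of them belong to one group. □
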